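# Accelerated Partial-Quasi-Newton Methods: Near-Optimal Global Rates for Minimax Optimization with Unbalanced Dimensionality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns strongly-convex-strongly-concave minimax problems whose maximization variable has a small dimension $n_y$. The partial-quasi-Newton (PQN) method of Liu, Bi, Luo and Lui is guaranteed to converge only near the saddle point, and it contracts by $1-1/(4\kappa)$ per iteration before becoming superlinear. Under the same assumptions, we give a method that converges from every starting point. It reaches the region of doubly exponential convergence after $\tilde O(\sqrt\kappa+Q^{2/5})$ calls to the PQN oracle, where $Q$ is the initial distance in units of Newton's radius. It also evaluates the objective in the small variable alone. A lower bound shows that, whenever this count is below the extragradient count $\kappa$, it is optimal up to logarithms among dimension-free bounds. If all evaluations are charged, the cost is $\tilde O(\sqrt\kappa+n_yQ^{2/5})$ gradients and Hessian-vector products. The dimension $n_y$ therefore no longer multiplies $\sqrt\kappa$, as it does in the best earlier bound $\tilde O(\sqrt{n_y\kappa})$.

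## KEYWORDS

Minimax Optimization, Quasi-Newton, Acceleration, Oracle Complexity

## 1 INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}}f(x,y),\qquad n_x\ge n_y, \tag{1}$$

where $f$ is $\mu$-strongly-convex-strongly-concave (SCSC), with an $L$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. Let $D$ bound the initial distance to the saddle point, and put $\kappa=L/\mu$ and $Q=\max\{1,L_2D/\mu\}$.

In AUC maximization and fairness-aware learning, derivatives in $y$ cost far less than derivatives in $x$. Liu, Bi, Luo and Lui [15] designed the PQN method for this situation. It estimates the large Hessian block and computes the other blocks exactly. Their main result is local: a linear period with rate $1-1/(4\kappa)$ is followed by a superlinear period.

Two later lines of work give faster global rates. Fomin and Gasnikov [6] use the small dimension and need $\tilde O(\sqrt{n_y\kappa})$ gradients. Optimal second-order methods need $\tilde O(Q^{2/5})$ Hessians [14], but these are full Hessians. Solving their linear systems iteratively multiplies the number of outer steps by the cost of a solve.

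We show that the two costs can instead be added. Our accelerated partial-quasi-Newton (APQN) method rests on two observations.

- **A model with fourth-order error.** Keep $f(x,\cdot)$ exact and expand the remaining terms to second order. Concavity in $y$ then absorbs all errors caused by the movement of $y$, apart from a term quartic in the $x$-step (Lemma 4.2).
- **SR1 updates and cutting planes share one potential.** Both lower the same upper model. Their counts add, and the SR1 part has an accelerated rate without momentum (Lemma 4.4).

Table 1 compares the results. If $L_2D=O(L)$, APQN needs $\tilde O(\sqrt\kappa)$ PQN calls for every $n_y$, as many as strongly convex minimization requires. Its total cost improves on [6] when $1\ll n_y\ll\kappa/Q^{4/5}$, up to logarithms. The gain is a factor $\sqrt{n_y}$ when $n_yQ^{2/5}\le\sqrt\kappa$. For bounded $n_y$ or very large $Q$, the global bound of [6] remains at least as good.

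**Table 1: Complexity for problem (1) with $n_y\le\kappa$. All logarithms are omitted, including those in the accuracy. The cost measures are defined in Section 2. The lower bound is for large dimensions.**

| Algorithm | Start | PQN calls | Total cost |
|---|---|---|---|
| Extragradient [21] | any | $\kappa$ | $\kappa$ |
| PQN, linear period [15] | local | $\kappa$ | $n_y\kappa$ |
| Nested cutting planes [7] | any | $n_y\sqrt\kappa$ | $n_y\sqrt\kappa$ |
| Fomin and Gasnikov [6] | any | $\sqrt{n_y\kappa}$ | $\sqrt{n_y\kappa}$ |
| Full Hessians [14] | any | $n_xQ^{2/5}$ | $n_xQ^{2/5}$ |
| APQN (Corollary 4.8) | any | $\sqrt\kappa+Q^{2/5}$ | $\sqrt\kappa+n_yQ^{2/5}$ |
| Lower bound (Section 4.3) | any | $\min\{\kappa,\sqrt\kappa+Q^{2/5}\}$ | |

*Paper Organization.* Section 2 fixes the setting, and Section 3 reviews earlier work. Section 4 contains the algorithms, their analysis and the lower bounds. Two proofs are given in the appendix.

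## 2 NOTATION AND PRELIMINARIES

Norms are Euclidean or spectral. We write $z=(x,y)$ and $n=n_x+n_y$. The saddle point is $z^*=(x^*,y^*)$. The gradient is $g=(g_x,g_y)$, and the Hessian $H$ has blocks $H_{xx},H_{xy},H_{yx},H_{yy}$. We set

$$W=-H_{xy}H_{yy}^{-1}H_{yx}\succeq0,\qquad P=H_{xx}+W.$$

The assumptions are those of [15].

**Assumption 2.1.** The function $f$ is twice differentiable, $g$ is $L$-Lipschitz, and $H$ is $L_2$-Lipschitz.

**Assumption 2.2.** For all $z$, we have $H_{xx}(z)\succeq\mu I$ and $H_{yy}(z)\preceq-\mu I$, where $\mu>0$.

The method is given $\mu,L,L_2$, a point $z_0$ and a bound $D\ge\|z_0-z^*\|$. For instance, $D=\|g(z_0)\|/\mu$ is valid. We put $\Lambda=\ln(2\kappa Q)$.

There are two kinds of oracle calls.

- A **PQN call** at $(z,u)$ returns $g(z)$, $H_{xy}(z)$, $H_{yy}(z)$ and $H_{xx}(z)u$. One iteration of random PQN uses this information.
- A **slice call** returns $f(x,y)$ and $g_y(x,y)$, where $x$ has already appeared in a PQN call. In the fairness model of [15], it needs only the stored predictions and does not read the features.

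The **total cost** charges one unit for each evaluation of $(f,g)$ and one for each Hessian-vector product. The blocks $H_{xy},H_{yy}$ at a new point cost $n_y$ units.

We use four standard facts.

**(F1)** Let $y^*(x)=\arg\max_yf(x,y)$ and $\Phi(x)=f(x,y^*(x))$. Implicit differentiation shows that $y^*(\cdot)$ is $\kappa$-Lipschitz and that $\nabla^2\Phi(x)=P(x,y^*(x))$. Moreover, $\mu I\preceq P\preceq2\kappa LI$. The map $(g_x,-g_y)$ is $\mu$-strongly monotone, so $\|H^{-1}\|\le1/\mu$ and $\mu\|z-z^*\|\le\|g(z)\|$.

**(F2)** Under a log-concave density, a half-space containing the mean has probability at least $1/e$. This is Grünbaum's inequality in the form of [17, Lemma 5.12].

**(F3)** Suppose a concave function has oscillation at most $\Gamma$ on a ball in $\mathbb R^{n_y}$. After $t$ evaluations of its value and gradient, the center-of-gravity method has error at most $\Gamma(1-1/e)^{t/n_y}$ [1, Theorem 2.1].

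**(F4)** Suppose a positive definite system $Ps=b$ in $\mathbb R^{n_x}$ has preconditioned condition number at most $\kappa$. Then $i$ steps of preconditioned conjugate gradients multiply the error in the $P$-norm by at most $2e^{-2i/\sqrt\kappa}$, and $n_x$ steps solve the system exactly [19, Chapter 5].

## 3 RELATED WORK

### 3.1 Quasi-Newton Methods for SCSC Minimax Optimization Problems

For symmetric matrices with $E=G-A\succeq0$, the SR1 update is

$$\mathrm{SR1}(G,A,s)=G-\frac{Ess^\top E}{s^\top Es},$$

and it leaves $G$ unchanged if $Es=0$. The new error $E^+$ satisfies $0\preceq E^+\preceq E$ and $E^+s=0$.

Rodomanov and Nesterov [20] proved explicit superlinear rates for greedy updates, and Liu and Luo [16] extended them to saddle points. PQN [15] applies the update to $H_{xx}$ alone. Its analysis uses the measure

$$\gamma=\langle g_x,P^{-1}g_x\rangle^{1/2}+2\|g_y\|/\sqrt\mu .$$

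The strongest case of [15, Corollary 4.7] assumes $\gamma_0\le\mu^2/(216\kappa^3L_2)$ and gives

$$\gamma_{k_0+k}\le\Big(1-\frac1n\Big)^{k(k-1)/2}2^{-k}\Big(1-\frac1{4\kappa}\Big)^{k_0}\gamma_0 \tag{2}$$

with $k_0=O((n+\kappa)\ln(n\kappa))$.

Jiang and Mokhtari [10] obtained global superlinear convergence for strongly monotone equations, with the extragradient rate in the linear period. For minimization, Kumada, Marumo and Takeda [12] obtained a doubly exponential rate from exact eigenpairs. Our local period is the classical inexact Newton method [4], and we claim no novelty for it. Our contribution is the cost of reaching that period.

### 3.2 Accelerated Methods for Minimax Optimization Problems

Gladin et al. [7] nest accelerated minimization inside a cutting-plane method. Fomin and Gasnikov [6] reduce the resulting factor from $n_y$ to $\sqrt{n_y}$. Theirs is the closest result to ours, and it does not need a Lipschitz Hessian. For couplings affine in $y$, access to the Jacobian gives the accelerated rate directly; see [13].

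With full Hessians, Chen et al. [3] use nested proximal acceleration to obtain the accuracy exponent $4/7$. Li et al. [14] prove a lower bound matching the later exponent $2/5$. These results concern convex-concave problems, and Table 1 reports the restarted form.

Our outer loop is the accelerated proximal point method [9], with a fixed polynomial schedule as in Kovalev and Gasnikov [11]. Minimizing a model over a contracted domain follows Doikov and Nesterov [5]. Lemma 4.2 uses the argument behind Glaeser's inequality [8].

## 4 ACCELERATED PARTIAL-QUASI-NEWTON METHODS

### 4.1 Algorithms

For the global period, replace $f$ by $f(z_0+Dz)/(\mu D^2)$. We may then assume

$$\mu=1,\qquad L=\kappa,\qquad L_2\le Q,\qquad z_0=0,\qquad\|z^*\|\le1. \tag{3}$$

Fix $\mathcal Y=\{y:\|y\|\le20\kappa\}$ and $\Gamma=1640\kappa^3$.

At a point $\bar z=(x,\bar y)$, we approximate $f(x+s,y)$ by

$$\hat f(s,y)=f(x,y)+\langle g_x(\bar z),s\rangle+\tfrac12s^\top H_{xx}(\bar z)s+s^\top H_{xy}(\bar z)(y-\bar y). \tag{4}$$

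Adding a proximal term and maximizing over $y\in\mathcal Y$ gives, up to a constant,

$$U(s)=\tfrac12s^\top(A+\rho I)s+\langle b,s\rangle+\max_{y\in\mathcal Y}\{\langle Bs,y\rangle+\varphi(y)\}. \tag{5}$$

The vector $b$ and the matrix $B=H_{yx}(\bar z)$ are known. A product with $A=H_{xx}(\bar z)$ takes one PQN call. An evaluation of $\varphi=f(x,\cdot)$ takes one slice call.

Algorithm 1 minimizes $U$ over a ball $\mathcal S$. It maintains an estimate $G\succeq A$ and a minimum $\bar\varphi\ge\varphi$ of tangent planes. For $\tau>0$, define

$$Z_\tau(s)=\tau\ln\left(\frac1{\operatorname{vol}\mathcal Y}\int_{\mathcal Y}e^{(\langle Bs,y\rangle+\bar\varphi(y))/\tau}\,dy\right),$$

$$\bar U_\tau(s)=\tfrac12s^\top(G+\rho I)s+\langle b,s\rangle+Z_\tau(s).$$

Let $y_\tau(s)$ be the mean of the log-concave density on $\mathcal Y$ proportional to this integrand. Then $Z_\tau$ is convex and $\nabla Z_\tau(s)=B^\top y_\tau(s)$.

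**Algorithm 1** Model$(U,\mathcal S,\xi)$

1. Set $G=\kappa I$, $\Delta=2\Gamma$ and $T=2+\lfloor9\sqrt{\kappa/\rho}\rfloor$. Let $\bar\varphi$ be the tangent plane of $\varphi$ at $0$.
2. While $\Delta>\xi$, perform the following stage and then halve $\Delta$. Set $\tau=\Delta/(16n_y\ln(16\Gamma/\Delta))$, and repeat until the stage has made $T$ SR1 steps:
   - Compute $s=\arg\min_{\mathcal S}\bar U_\tau$ and $y=y_\tau(s)$.
   - *Cut.* If $\langle Bs,y\rangle+\varphi(y)\le Z_\tau(s)-2\tau$, replace $\bar\varphi$ by its minimum with the tangent plane of $\varphi$ at $y$.
   - *SR1 step.* Otherwise, set $G\leftarrow\mathrm{SR1}(G,A,s)$.
3. Return the last $s$.

Algorithm 2 approximates the minimizer of $\Psi=\Phi+\frac\rho2\|\cdot-v\|^2$. Its parameter $M$ is an upper bound on $L_2$.

**Algorithm 2** Prox$(v,\rho,M,\eta)$

Set $r=\sqrt\rho/(16M)$. For $R=r,2r,4r,\dots$:

1. Let $\mathcal B$ be the ball with center $v$ and radius $R$. Set $x=v$, $\theta=r/(2R)$ and $\xi=\theta\eta^2/32$.
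2. Repeat the following *model step* $\lceil(4/\theta)\ln(16\kappa^2/\eta^2)\rceil$ times:
   - Make a PQN call at $(x,0)$. Use (F3) on $\mathcal Y$ to find $\bar y$ with $\|g_y(x,\bar y)\|^2\le2\xi$.
   - Form $U(s)=\max_{y\in\mathcal Y}\hat f(s,y)+\frac\rho2\|x+s-v\|^2$ at $(x,\bar y)$.
   - Compute $s=\mathrm{Model}(U,\theta(\mathcal B-x),\xi)$, and set $x\leftarrow x+s/2$.
3. If $\|x-v\|\le R/2$, return $x$.

**Algorithm 3** APQN, global period

1. Set $x=0$, $d=1$ and $d_*=1/(8\kappa^2Q)$.
2. While $d>d_*$, perform the following epoch:
   - Set $M=\max\{Q,1/d\}$, $N=\lceil3(Md)^{2/5}\rceil$, $\eta=d/(320N^2)$ and $x_0=u_0=x$.
   - Define $A_t=t^5/(Md)^2$, $a_t=A_t-A_{t-1}$, $\alpha_t=A_t/a_t$ and $\rho_t=\alpha_t^2/A_t$.
   - For $t=1,\dots,N$, compute
   $$v_t=\frac{A_{t-1}x_{t-1}+a_tu_{t-1}}{A_t},\quad x_t=\mathrm{Prox}(v_t,\rho_t,M,\eta),\quad u_t=u_{t-1}+\alpha_t(x_t-v_t).$$
   - Set $x\leftarrow x_N$ and $d\leftarrow d/2$.
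3. As in Algorithm 2, find $\bar y$ with $\|g_y(x,\bar y)\|\le d_*$. Return $(x,\bar y)$.

The local period starts from this output and uses the original scale.

**Algorithm 4** APQN, local period

For $j=0,1,\dots$, put $\delta_j=2^{-2^j}$ and evaluate all derivatives at the current $z$.

1. Apply conjugate gradients to $Ps_x=-g_x+H_{xy}H_{yy}^{-1}g_y$, starting from zero, with preconditioner $LI+W$. Use $\min\{n_x,\lceil\frac{\sqrt\kappa}2\ln(24\kappa^2/\delta_j)\rceil\}$ steps.
2. Set $s_y=-H_{yy}^{-1}(g_y+H_{yx}s_x)$ and $z\leftarrow z+(s_x,s_y)$.

*Remark 4.1.* As in [6], we count oracle calls and treat computations on stored data as exact. In the global period, these computations include explicit convex programs and $n_y$-dimensional centroids. We do not prove an $O(n^2)$ arithmetic bound per call for that period. The local period uses only ordinary linear algebra and makes no slice calls.

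### 4.2 Convergence Analysis

Lemmas 4.2–4.5 use the normalization (3). The first one holds without any restriction on $\|y-\bar y\|$.

**Lemma 4.2.** *Let $M\ge L_2$ and $\omega(y)=\Phi(x)-f(x,y)$. For all $s$ and $y$, the model (4) satisfies*

$$|f(x+s,y)-\hat f(s,y)|\le\tfrac12\omega(y)+\tfrac12\|g_y(\bar z)\|^2+\tfrac M6\|s\|^3+400M^2\|s\|^4 .$$

Proof. Fix $y$, put $w=y-\bar y$, and define

$$h(x')=f(x',\bar y)+\langle g_y(x',\bar y),w\rangle-f(x',y).$$

Strong concavity gives $h\ge\|w\|^2/2$ everywhere. The gradient of $h$ is

$$\nabla h(x')=[g_x(x',\bar y)-g_x(x',y)]+H_{xy}(x',\bar y)w.$$

Each of these two terms is $M\|w\|$-Lipschitz in $x'$. Therefore

$$0\le h(x\pm8s)\le h(x)\pm8\langle\nabla h(x),s\rangle+64M\|w\|\|s\|^2 .$$

This gives $|\langle\nabla h(x),s\rangle|\le h(x)/8+8M\|w\|\|s\|^2$, and hence

$$|h(x+s)-h(x)|\le h(x)/8+9M\|w\|\|s\|^2. \tag{6}$$

Now compare the identities

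$$f(x+s,y)=f(x+s,\bar y)+\langle g_y(x+s,\bar y),w\rangle-h(x+s),$$

$$\hat f(s,y)=\big[f+\langle g_x,s\rangle+\tfrac12s^\top H_{xx}s\big]+\langle g_y+H_{yx}s,w\rangle-h(x),$$

where the second line evaluates $f$ and its derivatives at $\bar z$. Taylor's theorem and (6) bound the absolute difference by

$$\tfrac M6\|s\|^3+10M\|w\|\|s\|^2+h(x)/8.$$

The middle term is at most $\|w\|^2/16+400M^2\|s\|^4$, and $\|w\|^2/16\le h(x)/8$. Finally,

$$h(x)\le\omega(y)+\|g_y(\bar z)\|^2+\|w\|^2/4\le\omega(y)+\|g_y(\bar z)\|^2+h(x)/2 .$$

Thus $h(x)/4\le\frac12\omega(y)+\frac12\|g_y(\bar z)\|^2$, which proves the lemma. □

The term $\omega(y)$ may be large, but taking half a step cancels it.

**Lemma 4.3.** *Let $M\ge L_2$, $\|g_y(\bar z)\|^2\le2\xi$ and $\|s\|\le r=\sqrt\rho/(16M)$. Put $U(s)=\max_y\hat f(s,y)+\frac\rho2\|x+s-v\|^2$. Then*

$$\Psi(x+s/2)\le\tfrac12\Psi(x)+\tfrac12U(s)+\xi,\qquad U(s/2)\le\tfrac12\Psi(x)+\tfrac12\Psi(x+s)+\xi .$$

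Proof. Let $F_1(s,y)$ and $F_2(s,y)$ be $f(x+s,y)$ and $\hat f(s,y)$, each with $\frac\rho2\|x+s-v\|^2$ added. Both are $(1+\rho)$-strongly convex in $s$. Both equal $\Psi(x)-\omega(y)$ at $s=0$. At $s/2$, the last two terms in Lemma 4.2 sum to at most

$$\Big(\frac{\sqrt\rho}{768}+\frac{25\rho}{256}\Big)\|s\|^2\le\frac{1+\rho}8\|s\|^2 .$$

For $\{i,j\}=\{1,2\}$, Lemma 4.2 and strong convexity therefore give

$$F_i(s/2,y)\le F_j(s/2,y)+\tfrac12\omega(y)+\xi+\tfrac{1+\rho}8\|s\|^2\le\tfrac12\Psi(x)+\tfrac12F_j(s,y)+\xi .$$

Maximizing over $y$ proves both inequalities. □

Next, we show that the two kinds of steps in Algorithm 1 have additive costs.

**Lemma 4.4.** *In (5), let $0\preceq A\preceq\kappa I$, and let $\varphi$ be concave and differentiable. Suppose $0\in\mathcal S$ and, on $\mathcal S\times\mathcal Y$,*

$$\kappa\|s\|^2\le\Gamma,\qquad\|Bs+\nabla\varphi(y)\|\operatorname{diam}\mathcal Y\le\Gamma. \tag{7}$$

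*For $0<\xi\le\Gamma$, put $\lambda=\ln(16\Gamma/\xi)$. Algorithm 1 returns $s\in\mathcal S$ with $U(s)\le\min_{\mathcal S}U+\xi$. It makes $O((1+\sqrt{\kappa/\rho})\lambda)$ SR1 steps and $O(n_y\lambda^2)$ cuts.*

Proof. See Appendix A. □

These lemmas give the cost of a proximal step.

**Lemma 4.5.** *Suppose $M\ge L_2$, $\|v-x^*\|\le2$ and $0<4\eta\le r\le1/16$. Let $p$ minimize $\Psi$. Algorithm 2 returns $x$ with $\|x-p\|\le\eta$ after*

$$O\big((1+\|p-v\|/r)\ln(\kappa/\eta)\big)$$

*model steps. In each of them, (7) holds and $\xi\ge\eta^3/256$.*

Proof. Consider a round with $R\le16$. Its iterates stay in $\mathcal B$, so $\|x-x^*\|\le18$. By (F1), $\|y^*(x)\|\le1+18\kappa$. Every $s\in\mathcal S=\theta(\mathcal B-x)$ has $\|s\|\le r$. By strong concavity, the maximizer of $\hat f(s,\cdot)$ is within $\kappa\|s\|$ of $y^*(x)$, so it lies in $\mathcal Y$. The two definitions of $U$ therefore agree on $\mathcal S$.

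On $\mathcal S\times\mathcal Y$ we have $\|Bs+\nabla\varphi(y)\|\le41\kappa^2$, which gives (7). Also $\theta\ge\eta/8$, so $\xi\ge\eta^3/256$. A point $\bar y$ with $\omega(\bar y)\le\xi/\kappa$ satisfies $\|g_y(x,\bar y)\|^2\le2\xi$. By (F3), it is found with $O(n_y\ln(\kappa/\eta))$ slice calls.

Let $p_R$ minimize $\Psi$ on $\mathcal B$. Put $\mathcal E(x)=\Psi(x)-\Psi(p_R)$ and $s^\circ=\theta(p_R-x)$. Since $s^\circ/2\in\mathcal S$, the second inequality of Lemma 4.3 and convexity give

$$\min_{\mathcal S}U\le U(s^\circ/2)\le\Psi(x)-\tfrac\theta2\mathcal E(x)+\xi .$$

Lemma 4.4 and the first inequality of Lemma 4.3 then give

$$\mathcal E(x+s/2)\le(1-\theta/4)\mathcal E(x)+2\xi .$$

Initially, $\mathcal E(v)\le\Phi(v)-\Phi(x^*)\le4\kappa^2$. At the end of the round, $\mathcal E(x)\le\eta^2/4+8\xi/\theta=\eta^2/2$. Hence $\|x-p_R\|\le\eta\le R/4$.

If the stopping test succeeds, $p_R$ is interior to $\mathcal B$ and so equals $p$. If $R\ge4\|p-v\|$, the test does succeed. Finally, $\Psi(p)\le\Psi(x^*)$ implies $\|p-v\|\le\|x^*-v\|\le2$. By induction, every radius tried is at most $\max\{r,8\|p-v\|\}\le16$. Summing the step counts over these radii proves the bound. □

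We can now prove the main result, stated in the original scale.

**Theorem 4.6.** *Under Assumptions 2.1 and 2.2, let $z_0$ be any point and $D\ge\|z_0-z^*\|$. Algorithm 3 returns $z$ with*

$$\|g(z)\|\le\frac{\mu D}{2Q}\le\frac{\mu^2}{2L_2}.$$

*It makes $O((\sqrt\kappa+Q^{2/5})\Lambda^3)$ PQN calls, at $O(Q^{2/5}\Lambda^2)$ distinct points. Its total cost, including all slice calls, is $O(\sqrt\kappa\,\Lambda^3+n_yQ^{2/5}\Lambda^4)$.*

Proof. Work under (3), and consider an epoch with $\|x_0-x^*\|\le d$. Since $t/5\le\alpha_t\le t$, the radius $r_t$ used by Prox satisfies

$$r_t=\frac{\alpha_td}{16t^{5/2}},\qquad4\eta\le r_t\le\frac1{16}. \tag{8}$$

Let $p_t$ be the exact proximal point at $v_t$, and set $p_0=x_0$. Write $\ell_t=\|p_t-v_t\|$ and $\mathcal E_t=\Phi(p_t)-\Phi(x^*)$. Define

$$V_t=\Big(2A_t\mathcal E_t+\|u_t-x^*\|^2+\sum_{i=1}^t\alpha_i^2\ell_i^2\Big)^{1/2}.$$

*Accuracy.* We show by induction that $V_t\le V_{t-1}+3t\eta$. As $V_0\le d$, this implies $V_t\le d+3N^2\eta\le2d$.

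The updates give $A_ix_i=A_{i-1}x_{i-1}+a_iu_i$. Hence $v_t$ is a convex combination of $u_0,\dots,u_{t-1}$, and $\|v_t-x^*\|\le2d$. Lemma 4.5 applies and gives $\|x_t-p_t\|\le\eta$.

Set

$$\hat u=u_{t-1}+\frac{A_{t-1}}{a_t}(x_{t-1}-p_{t-1}),\qquad q=\nabla\Phi(p_t)=\rho_t(v_t-p_t).$$

Then $A_tv_t=A_{t-1}p_{t-1}+a_t\hat u$. Convexity of $\Phi$ gives

$$A_t\mathcal E_t-A_{t-1}\mathcal E_{t-1}\le\langle q,A_tp_t-A_{t-1}p_{t-1}-a_tx^*\rangle=-\alpha_t^2\ell_t^2+a_t\langle q,\hat u-x^*\rangle .$$

Because $a_tq=\alpha_t(v_t-p_t)$, it follows that

$$2A_t\mathcal E_t+\|\hat u-a_tq-x^*\|^2+\alpha_t^2\ell_t^2\le2A_{t-1}\mathcal E_{t-1}+\|\hat u-x^*\|^2 .$$

Moreover, $\|\hat u-u_{t-1}\|\le t\eta$ and $\|u_t-(\hat u-a_tq)\|\le2t\eta$. The triangle inequality for the Euclidean norm defining $V_t$ completes the induction.

Since $A_N\ge243$, strong convexity gives

$$\|x_N-x^*\|\le2d/\sqrt{243}+\eta\le d/2.$$

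This is the hypothesis for the next epoch. After the last epoch, $\|x-x^*\|\le d_*$ and $\|\bar y-y^*(x)\|\le d_*$. Hence $\|z-z^*\|\le3\kappa d_*$ and $\|g(z)\|\le3\kappa^2d_*\le1/(2Q)$.

*Cost.* By (8) and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^N\frac{\ell_t}{r_t}\le\frac{400}d\sum_{t=1}^N\sqrt t\,\alpha_t\ell_t\le\frac{400NV_N}d\le800N .$$

Also $\ln(\kappa/\eta)=O(\Lambda)$. By Lemma 4.5, the epoch has $O(N\Lambda)$ model steps.

Since $N\le4(Md)^{2/5}$, we have $\rho_t\ge(Md)^2/(25N^3)\ge(N/160)^2$. By Lemma 4.4, each model step uses $O((1+\sqrt\kappa/N)\Lambda)$ PQN calls. Its number of slice calls is at most this quantity plus $O(n_y\Lambda^2)$. The epoch therefore uses $O((N+\sqrt\kappa)\Lambda^2)$ PQN calls and $O(\sqrt\kappa\Lambda^2+n_yN\Lambda^3)$ slice calls.

There are $O(\Lambda)$ epochs. Since $Md=\max\{Qd,1\}$, their lengths $N$ sum to $O(Q^{2/5}+\Lambda)$. Each model step makes its PQN calls at no more than two points. Adding these counts, with $n_y+1$ units for each such point in the total cost, proves the theorem. □

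The output lies in the region of fast local convergence.

**Theorem 4.7.** *Suppose Algorithm 4 starts from $z^{(0)}$ with $\|g(z^{(0)})\|\le\mu^2/(2L_2)$. Then*

$$\|g(z^{(j)})\|\le2^{1-2^j}\|g(z^{(0)})\|.$$

*The first $j$ steps use at most $j(n_x+1)$ PQN calls, and also at most $O(\sqrt\kappa\,(2^j+\ln^2(2\kappa)))$.*

Proof. We have $\kappa^{-1}(LI+W)\preceq P\preceq LI+W$. The right-hand side of the linear system has norm at most $2\kappa\|g\|$, and $P$ has condition number at most $2\kappa^2$. By the choice of $s_y$, the residual of this system has norm $\|Hs+g\|$. After $i$ steps, (F4) bounds it by $6\kappa^2e^{-2i/\sqrt\kappa}\|g\|$, and it vanishes after $n_x$ steps.

Consequently, $\|Hs+g\|\le\delta_j\|g\|/4$ and $\|s\|\le9\|g\|/(8\mu)$. If $L_2\|g\|/\mu^2\le\delta_j$, then

$$\|g(z+s)\|\le\|Hs+g\|+\tfrac{L_2}2\|s\|^2\le\Big(\tfrac14+\tfrac{81}{128}\Big)\delta_j\|g\|\le\delta_j\|g\|.$$

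The rate follows by induction, since $\delta_{j+1}=\delta_j^2$. Each step uses at most $n_x+1$ calls. Summing the prescribed step counts also gives $O(\sqrt\kappa(2^j+j\ln(2\kappa)))$, and $j\ln(2\kappa)\le j^2+\ln^2(2\kappa)$. □

Combining the two periods gives the counterpart of [15, Corollary 4.7]. Below, $z_k$ is the latest iterate after $k$ PQN calls.

**Corollary 4.8.** *Under Assumptions 2.1 and 2.2, the following statements hold.*

*(a) From any starting point, APQN satisfies*

$$\|g(z_{k_0+k})\|\le2^{-2^{\lfloor k/(n_x+1)\rfloor}}\mu D\quad(k\ge0),\qquad k_0=O\big((\sqrt\kappa+Q^{2/5})\Lambda^3\big).$$

*(b) For $0<\epsilon\le1/2$, it reaches $\|g(z)\|\le\epsilon\mu D$ after*

$$O\Big((\sqrt\kappa+Q^{2/5})\Lambda^3+\min\Big\{\sqrt\kappa\ln\frac1\epsilon,\ n_x\ln\ln\frac4\epsilon\Big\}\Big)$$

*PQN calls. The total cost is at most this bound plus $O(n_y(Q^{2/5}\Lambda^4+\ln\ln(4/\epsilon)))$.*

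*(c) If $\|g(z_0)\|\le\mu^2/(2L_2)$, Algorithm 4 alone satisfies (2) with $k_0=O(n\ln(n+\ln\kappa))$. For $\mu\le1$, this hypothesis follows from that of [15].*

Proof. Parts (a) and (b) follow from Theorems 4.6 and 4.7, taking $j=\lceil\log_2\log_2(1/\epsilon)\rceil$ in (b).

For (c), (F1) gives

$$\|g\|/\sqrt{2\kappa L}\le\gamma\le\sqrt{5/\mu}\,\|g\|.$$

The left inequality proves the last sentence of (c). Take $k_0=nj$ and $i=\lfloor k/n\rfloor$. Theorem 4.7 gives

$$\gamma_{k_0+k}\le7\kappa\,2^{-2^{i+j}}\gamma_0.$$

The factor multiplying $\gamma_0$ in (2) is at least $2^{-(k^2/n+k+nj)}$. Moreover, $k^2/n+k\le n(i+1)(i+2)\le3n2^i$. It therefore suffices that $2^j\ge3n+nj+\log_2(7\kappa)$, which holds for some $j=O(\ln(n+\ln\kappa))$. □

### 4.3 Lower Bounds

For $\kappa\ge2$, small $\epsilon$ and sufficiently large dimension, a deterministic method needs $\Omega(\sqrt\kappa\ln(1/\epsilon))$ matrix-vector products to reduce the distance to the minimizer of a worst-case quadratic by a factor $\epsilon$ [18]. Take $f$ to be such a quadratic in $x$ minus $\frac\mu2\|y\|^2$. A PQN call reveals two products, and a slice call reveals nothing more. The term $\sqrt\kappa\ln(1/\epsilon)$ in Corollary 4.8 is thus optimal up to a constant.

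The exponent $2/5$ is known to be optimal when every query is charged [14]. We need a version that allows many queries at the same $x$.

**Theorem 4.9.** *There is an absolute constant $c>0$ with the following property. Let $N=\lfloor c\min\{\kappa,Q^{2/5}\}\rfloor\ge2$. Consider a possibly randomized method that makes at most $K$ queries, each returning $f$, $g$ and the full Hessian. Suppose its queries have at most $N$ distinct $x$-parts, and its queries and output have norm at most $\bar R\ge1$. If*

$$n_x\ge n_y\ge c^{-1}\bar R^2N^3\ln(2KN),$$

*then there is an $f$ satisfying Assumptions 2.1 and 2.2 with the parameters (3) for which the output is at distance at least $2^{-10}$ from $z^*$, with probability at least $1/2$.*

Proof. See Appendix B. □

For large $n_y$, this covers every method that makes polynomially many slice calls and whose queries have a dimension-independent bound. Both APQN and extragradient are of this kind. Among deterministic methods of this kind, the dimension-free number of PQN calls needed to reduce the distance by a small constant factor is therefore

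$$\tilde\Theta\big(\min\{\kappa,\ \sqrt\kappa+Q^{2/5}\}\big).$$

## 5 CONCLUSION

We have replaced the local guarantee of PQN by a global one, and its dependence on $\kappa$ by the optimal $\sqrt\kappa$. Partial Hessians, together with evaluations in the small variable, reach the superlinear region at an additive cost of $\tilde O(\sqrt\kappa+Q^{2/5})$ PQN calls.

The results concern oracle complexity, and we report no experiments. We do not know whether the term $n_yQ^{2/5}$ in the total cost is optimal, or whether the global period can be run with $O(n^2)$ arithmetic per call.

## REFERENCES

[1] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

[2] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[3] L. Chen, C. Liu, L. Luo, and J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity. In *COLT*, 2025.

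[4] R. Dembo, S. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19, 1982.

[5] N. Doikov and Y. Nesterov. Convex optimization based on global lower second-order models. In *NeurIPS*, 2020.

[6] I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

[7] E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, and A. Gasnikov. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280, 2020.

[8] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

[9] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2, 1992.

[10] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

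[11] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In *NeurIPS*, 2022.

[12] J. Kumada, N. Marumo, and A. Takeda. Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence. arXiv:2612.45875.

[13] C. Lezane, S. Langer, and W. Koolen. Acceleration for affine-coupling problems. arXiv:2609.36997, 2026.

[14] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246, 2026.

[15] C. Liu, S. Bi, L. Luo, and J. C. S. Lui. Partial-quasi-Newton methods: Efficient algorithms for minimax optimization problems with unbalanced dimensionality. In *KDD*, 2022.

[16] C. Liu and L. Luo. Quasi-Newton methods for saddle point problems and beyond. arXiv:2111.02708, 2021.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

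[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] J. Nocedal and S. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[20] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31, 2021.

[21] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60, 1995.

[22] J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 194, 2022.

## A THE PROOF OF LEMMA 4.4

Let $s^*$ minimize $U$ on $\mathcal S$, and put $U^*=U(s^*)$. Let $\bar U$ be (5) with $(A,\varphi)$ replaced by $(G,\bar\varphi)$. Then $\bar U\ge U$, and no update increases $\bar U$. We prove that each stage starts with

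$$\min_{\mathcal S}\bar U\le U^*+\Delta. \tag{9}$$

Initially, (7) bounds the quadratic error by $\Gamma/2$. At $s=0$, it also bounds the error of the tangent plane at the center of $\mathcal Y$ by $\Gamma$. So (9) holds for the first stage. Now fix a stage satisfying (9).

*Smoothing.* By (7), the concave function $\langle Bs,\cdot\rangle+\bar\varphi$ has oscillation at most $\Gamma$ on $\mathcal Y$. Shrink $\mathcal Y$ toward a maximizer by the ratio $a=\Delta/(16\Gamma)$. The resulting set has relative volume $a^{n_y}$, and on it the function is within $\Delta/16$ of its maximum. Since $\tau n_y\ln(1/a)=\Delta/16$, we obtain

$$\bar U-\Delta/8\le\bar U_\tau\le\bar U. \tag{10}$$

The value $V=\min_{\mathcal S}\bar U_\tau$ never increases during the stage, and it stays in $[U^*-\Delta/8,\ U^*+\Delta]$. Also, $2\tau\le\Delta/16$.

*Cuts.* Suppose a cut is made at $(s,y)$. The affine function

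$$y'\mapsto\langle Bs,y'\rangle+\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle$$

is at most $Z_\tau(s)-2\tau$ on a half-space containing $y$. By (F2), the complement of this half-space carries at most a fraction $1-1/e$ of the old normalized integral $e^{Z_\tau(s)/\tau}$. After the cut, the half-space itself contributes at most $e^{-2}e^{Z_\tau(s)/\tau}$.

Since $1-e^{-1}+e^{-2}<e^{-1/4}$, the cut lowers $\bar U_\tau(s)$, and hence $V$, by at least $\tau/4$. The stage therefore has at most $9\Delta/(2\tau)\le72n_y\lambda$ cuts.

*SR1 steps.* At the $i$-th SR1 step, let $s_i$, $y_i$, $V_i$ and $E_i=G-A$ denote the quantities before the update. Put $\zeta_i=s_i^\top E_is_i$. The update lowers $\bar U_\tau(s_i)$ by $\zeta_i/2$, so

$$\sum_{i=1}^T\zeta_i\le9\Delta/4. \tag{11}$$

Let $J\le U$ be the convex function obtained by fixing $y=y_i$ in (5). The cut condition failed, so $J(s_i)\ge V_i-\zeta_i/2-2\tau$. Moreover, $\nabla J(s_i)=\nabla\bar U_\tau(s_i)-E_is_i$. Optimality of $s_i$ gives $\langle\nabla\bar U_\tau(s_i),s^*-s_i\rangle\ge0$. Hence

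$$U^*\ge J(s^*)\ge J(s_i)-\langle E_is_i,s^*-s_i\rangle\ge V_i-2\tau-\langle E_is_i,s^*\rangle. \tag{12}$$

By (10), $U(s_1)\le U^*+9\Delta/8$. Since $E_2s_1=0$, $E_2\preceq\kappa I$, and $U$ is $\rho$-strongly convex,

$$s^{*\top}E_2s^*=(s^*-s_1)^\top E_2(s^*-s_1)\le\frac{9\kappa\Delta}{4\rho}. \tag{13}$$

Suppose $V_T>U^*+3\Delta/8$. Then (12) gives $\langle E_is_i,s^*\rangle>\Delta/4$ for every $i$, and in particular $\zeta_i>0$. Step $i$ lowers the nonnegative quantity $s^{*\top}Es^*$ by $\langle E_is_i,s^*\rangle^2/\zeta_i$. The Cauchy–Schwarz inequality, (11) and (13) yield

$$\frac{(T-1)^2\Delta^2}{16}\le\Big(\sum_{i=2}^T\zeta_i\Big)\Big(\sum_{i=2}^T\frac{\langle E_is_i,s^*\rangle^2}{\zeta_i}\Big)\le\frac{81\kappa\Delta^2}{16\rho}.$$

This contradicts the choice of $T$. Thus $V_T\le U^*+3\Delta/8$, and (10) gives

$$U(s_T)\le\bar U(s_T)\le U^*+\Delta/2.$$

This proves (9) for the next stage. There are $O(\lambda)$ stages, and the last one has $\Delta/2\le\xi$. □

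## B THE PROOF OF THEOREM 4.9

We take a bilinear chain of the kind used in [22], switch its links off near the origin, and hide it by a random rotation as in [2]. All implied constants below are absolute.

*Construction.* Fix a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Put $C=1+2\|\chi\|_\infty\|\chi''\|_\infty$. Fix a smooth convex function $\sigma$ with $\sigma(t)=Ct^2/2$ for $|t|\le2$ and $\sigma''(t)=0$ for $|t|\ge3$. Set

$$q=1-1/N,\qquad\nu=1/q-q\in[2/N,3/N],\qquad\varepsilon_i=(-1)^{i+1}.$$

Let $c_i=1$ for $i<4N$, and let $c_{4N}=1-q/C$.

Choose uniformly random orthonormal vectors $u_1,u_3,\dots,u_{4N-1}$ in the $x$-space. Independently choose $u_2,u_4,\dots,u_{4N}$ in the $y$-space. Write $w_i=\langle u_i,z\rangle$. For a number $\beta>0$ chosen below, define

$$\begin{aligned}f_j(z)={}&\frac{C+\nu}2\big(\|x\|^2-\|y\|^2\big)-\beta w_1+\sum_{i<j}\varepsilon_i\big(w_iw_{i+1}-\chi(w_i)\chi(w_{i+1})\big)\\&+\sum_{i\le j}\varepsilon_ic_i\Big(\sigma(w_i)-\frac C2w_i^2\Big),\end{aligned}$$

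and let $f=f_{4N}$. By construction,

$$f=f_j\text{ near }z\quad\text{whenever }|w_i|<1\text{ for all }i\ge j. \tag{14}$$

*Regularity.* In a basis extending the $u_i$, the blocks $H_{xx}$ and $-H_{yy}$ are diagonal. The entry for $u_i$ is at least

$$\nu+(1-c_i)C+c_i\sigma''(w_i)-2\|\chi\|_\infty|\chi''(w_i)|\ge\nu,$$

as one checks separately for $|w_i|\le2$ and $|w_i|>2$. The remaining diagonal entries equal $C+\nu$. The full Hessian is tridiagonal, and its entries are bounded and Lipschitz with absolute constants. Thus $f$ is $\nu$-SCSC with $L=O(1)$ and $L_2=O(1)$.

*The saddle point.* Put $w_0=\beta$ and $w_{4N+1}=qw_{4N}$. Since $\chi$, $\chi'$ and $\sigma'$ are bounded,

$$\varepsilon_i\langle u_i,g(z)\rangle=\nu w_i+w_{i+1}-w_{i-1}+O(1).$$

At $\bar z=\sum_i\beta q^iu_i$, the linear terms vanish, and $g(\bar z)$ lies in the span of the $u_i$. Hence

$$\|\bar z-z^*\|\le\|g(\bar z)\|/\nu\le C_1N^{3/2},$$

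where $C_1$ does not depend on $\beta$.

Choose $\beta=1024(C_1+1)N$ and $D_N=3\beta\sqrt N$. Then $\|z^*\|\le D_N$. Suppose $|w_i|<1$ for the $N$ odd indices $i>2N$. Since $q^{4N}\ge1/256$, we obtain

$$\|z-z^*\|\ge\sqrt N(\beta/256-1)-C_1N^{3/2}\ge D_N/1024. \tag{15}$$

The rescaled function $f(D_Nz)/(\nu D_N^2)$ has $\mu=1$, $L=O(N)$, $L_2=O(N^{5/2})$ and $\|z^*\|\le1$. It is admissible if $c$ is small enough. We continue with the unscaled function, so queries have norm at most $\bar RD_N$.

*Hiding the chain.* Fix the random seed of the method. Say that a query is in phase $t$ if exactly $t$ distinct $x$-parts have appeared, including its own. Simulate the method, answering queries in phase $t$ with $f_{2t-1}$. In this simulation:

- The $t$-th distinct $x$-part depends only on the $u_i$ with $i\le2t-3$.
- The $y$-parts in phase $t$ depend only on the $u_i$ with $i\le2t-1$.
- The output depends only on the $u_i$ with $i\le2N-1$.

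Conditionally on the listed vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n_y-4N$. By the standard spherical cap bound, its inner product with the corresponding point has magnitude at least $1$ with probability at most

$$2\exp\Big(-\frac{n_y-4N}{2\bar R^2D_N^2}\Big).$$

There are $O(KN^2)$ such events, and $D_N^2=O(N^3)$. For small enough $c$, with probability at least $1/2$ none of them occurs.

In that case, (14) shows that every simulated answer agrees with $f$. The real run then equals the simulated run, and its output satisfies (15). Averaging over the seed and the vectors $u_i$ gives a fixed $f$ with the stated property. □
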